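# Quasi-Polynomial Approximation Schemes for Hierarchical Correlation Clustering and Ultrametric Fitting in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

### Abstract

*Hierarchical correlation clustering* asks for nested partitions of the vertices of a graph that contradict, over all levels, the least total weight of $\langle+\rangle$ and $\langle-\rangle$ edge labels. *Ultrametric fitting* asks for the ultrametric closest to dissimilarities observed on the edges.

*Multi-level two-edge-connected augmentation* asks for a cheapest assignment of grades to edges such that each specified edge lies on a cycle of the grade it requires.

We give deterministic quasi-polynomial-time approximation schemes for the first two problems in *minor-free graphs*, and for the third in *planar graphs*. The weights and the number of levels are arbitrary. For ultrametric fitting, the error may be measured in $\ell_p$ for any fixed integer $p\ge0$. To our knowledge, no constant-factor guarantee was known for these problems, even in planar graphs.

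**Keywords and phrases** hierarchical correlation clustering; ultrametrics; two-edge-connected augmentation; quasi-polynomial-time approximation scheme; minor-free graphs

## 1 Introduction

### 1.1 Hierarchical Correlation Clustering and Ultrametric Fitting

A *hierarchy* on a set is a sequence of partitions $\Pi_1,\dots,\Pi_L$, each refining the next. In *hierarchical correlation clustering*, every edge of a graph carries a sign and a non-negative weight at every level $t\in\{1,\dots,L\}$. An edge *disagrees* at level $t$ if its sign there is $\langle+\rangle$ and $\Pi_t$ separates its endpoints, or its sign is $\langle-\rangle$ and $\Pi_t$ does not. We seek a hierarchy on the vertices with the least total weight of disagreements. The case $L=1$ is correlation clustering [5].

In *ultrametric fitting*, every edge $e$ has a weight $w_e\ge0$ and a rational dissimilarity $\theta_e>0$. We seek a metric $U$ on the vertices that satisfies $U(u,v)\le\max\{U(u,z),U(z,v)\}$ for all $u,v,z$ and minimizes
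$$\sum_{e=uv} w_e\,|U(u,v)-\theta_e|^p .$$
We set $0^0=0$, so that $p=0$ gives the *ultrametric violation distance*.

Both problems arise in image segmentation, where the vertices are superpixels and the graph is planar. Klein, Mathieu, and Zhou [16] gave a polynomial-time approximation scheme for planar correlation clustering, which produces one segmentation. An image, however, has objects, parts, and subparts, and their segmentations should be consistent. Yarkony and Fowlkes [22] formulated this task as planar ultrametric fitting with $p=2$. They observed that solving the levels independently can violate nesting, and developed a cutting-plane method without a worst-case guarantee.

We show that the whole hierarchy can be optimized almost exactly. A *quasi-polynomial-time approximation scheme* (QPTAS) for $K_h$-minor-free graphs will mean a deterministic algorithm that, given $\epsilon\in(0,1)$ and an input of length $N$, returns a $(1+\epsilon)$-approximate solution in time
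$$2^{(h\,\epsilon^{-1}\log N)^{O(1)}}.$$

▶ **Theorem 1.** *Weighted hierarchical correlation clustering in $K_h$-minor-free graphs has a QPTAS, with the number of levels part of the input.*

▶ **Theorem 2.** *For every fixed integer $p\ge0$, weighted ultrametric fitting in $K_h$-minor-free graphs has a QPTAS.*

Both theorems also hold with *outliers*, where each vertex may be discarded, together with its edges, for a given penalty. Whether the running time can be made polynomial remains open.

**Related work**

One level is already NP-hard in planar graphs [4]. For one level in minor-free graphs, Demaine, Emanuel, Fiat, and Immorlica [14] obtained a constant factor. In general weighted graphs, one level is equivalent to multicut [14], so the Unique Games Conjecture rules out a constant factor [10].

For many levels, Ailon and Charikar [1] obtained the ratio $O(\log n\log\log n)$ for $p=1$ on $n$ points. Cohen-Addad, Fan, Lee, and de Mesmay [12] obtained the same ratio for weighted instances with $p=0$. Constant factors are known for unweighted complete graphs [2, 8, 11, 12]. We know of no earlier constant factor for planar graphs with an unbounded number of levels, even in quasi-polynomial time.

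### 1.2 Multi-level Two-edge-connected Augmentation

A backup route is useful only if it can carry the traffic of the edge it protects. In *multi-level two-edge-connected augmentation*, an edge $e$ can be given any grade $g(e)\in\{0,\dots,L\}$, at costs $0=c_e(0)\le\dots\le c_e(L)$. Each edge $e$ in a specified set $R$ has a requirement $r(e)\in\{1,\dots,L\}$, and must lie on a cycle whose edges all have grade at least $r(e)$. We minimize $\sum_e c_e(g(e))$.

▶ **Theorem 3.** *Multi-level two-edge-connected augmentation in planar graphs has a QPTAS, with the number of grades part of the input.*

**Related work**

With one grade and free edges in $R$, this is the augmentation problem of [16], which has a polynomial-time scheme in planar graphs. Neuwohner, Traub, and Zenklusen [20] gave schemes for other single-level planar connectivity problems. Network design with grades was studied by Charikar, Naor, and Schieber [9], who gave a logarithmic approximation for priority Steiner tree.

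### 1.3 Conflict Transversal

All three results come from one covering problem. A *leveled graph* $G$ is a loopless multigraph in which each edge has a sign and a level in $\{1,\dots,L\}$. Let $G_t$ be the spanning subgraph formed by the $\langle+\rangle$ edges of level at most $t$. A *conflict of level $t$* is a closed walk made of one $\langle-\rangle$ edge of level $t$ and a walk in $G_t$ between its endpoints. A *transversal* is a set of vertices that meets every conflict.

▶ **Theorem 4.** *Finding a minimum-weight transversal in a $K_h$-minor-free leveled graph with non-negative vertex-weights has a QPTAS.*

The minor condition concerns the edges of both signs and all levels together.

▶ **Corollary 5.** *Weighted subset feedback vertex set in $K_h$-minor-free graphs has a QPTAS.*

For the latter problem in planar graphs, Berman and Yaroslavtsev [6] gave a polynomial-time $2.4$-approximation.

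## 2 Techniques and Notations

The proof combines *region growing*, a *crossing argument* for minor-free graphs, *multiplicative weights*, and a new separator construction that we call *pinning*. Section 5 explains their roles and origins. The proof of Theorem 4 uses no external theorem.

We write $V[G]$ for the vertex set of $G$. For a vector $y$ indexed by vertices, $y(U)=\sum_{v\in U}y_v$. Vertex-weights are denoted by $w$. Paths and walks may consist of one vertex. We assume that $h\ge4$, so that duplicating and subdividing edges preserves $K_h$-minor-freeness, and that $1/\epsilon$ is an integer. An *infinite* weight is any number exceeding twice the sum of the finite weights.

## 3 Theorem 4 Implies Theorems 1, 2, and 3

**Proof of Theorem 1.** For each edge $e=uv$ and level $t$, create a vertex $m_{e,t}$ whose weight is that of $e$ at level $t$. Join it to $u$ by a $\langle+\rangle$ edge of level $t$, and to $v$ by an edge of level $t$ that has the sign of $e$ at that level. Remove the original edges. Each original vertex gets its penalty as its weight, or infinite weight if it cannot be discarded. The resulting graph $G$ is $K_h$-minor-free.

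Given a transversal $X$, discard the original vertices in $X$, and partition the others at level $t$ by the components of $G_t-X$. These partitions are nested. If a remaining edge $e$ disagrees at level $t$, then $m_{e,t}\in X$. So the cost is at most $w(X)$.

Conversely, given a solution, let $X$ consist of the discarded vertices and the vertices $m_{e,t}$ of the disagreements. If $G-X$ has a conflict, it has one that is a cycle, say of level $t$. This cycle is a union of the two-edge paths above. Exactly one of these paths contains a $\langle-\rangle$ edge, and its ends are separated by $\Pi_t$. Each of the others has both ends in one part of $\Pi_t$. This is impossible, so $X$ is a transversal whose weight is the cost of the solution. ◀

**Proof of Theorem 2.** Scale the dissimilarities to integers. We may restrict distances between distinct vertices to $[\min\theta_e,\max\theta_e]$. Let $\Theta$ consist of the numbers $\theta_e$ and $\theta_e\pm\epsilon(1+\epsilon)^i$, for integers $i\ge0$, that lie in this interval. Its size is polynomial in $N/\epsilon$.

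For $z$ in the interval, let $a$ be the nearest input dissimilarity, with ties broken downwards. Let $f(z)$ be the point of $\Theta$ between $a$ and $z$, inclusive, that is closest to $z$. The values of $z$ with a given $a$ form an interval, which $f$ maps monotonically into itself. Hence $f$ is non-decreasing, and applying it to the non-zero distances of an ultrametric gives an ultrametric.

We have $|f(z)-a|\le|z-a|$ and $|f(z)-z|\le\epsilon\max\{1,|z-a|\}$. Any other input dissimilarity $a'$ satisfies $|z-a'|\ge\max\{1/2,|z-a|\}$, so $|f(z)-a'|\le(1+2\epsilon)|z-a'|$. Restricting distances to $\Theta$ therefore loses a factor of at most $(1+2\epsilon)^p$.

The rest is the usual telescoping [1, 22]. Write $\Theta=\{g_0<\dots<g_L\}$. Ultrametrics with non-zero distances in $\Theta$ correspond to hierarchies, where $u$ and $v$ share a part of $\Pi_t$ exactly when $U(u,v)<g_t$. For an edge $e=uv$ with $\theta_e=g_k$, let $c(i)=w_e|g_i-g_k|^p$. At level $t$, give $e$ the weight $|c(t)-c(t-1)|$, with sign $\langle-\rangle$ if $t\le k$ and $\langle+\rangle$ otherwise. If $U(u,v)=g_i$, the disagreements of $e$ sum to $c(i)$. Apply Theorem 1 and rescale $\epsilon$. ◀

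**Proof of Theorem 3.** We use planar duality, as in [16]. A bridge in $R$ makes the instance infeasible, and other bridges can be deleted. So assume that the graph is connected and bridgeless.

Build $G$ with a vertex of infinite weight for each face. For each edge $e$ and level $t$, join the two faces of $e$ by a path of two $\langle+\rangle$ edges of level $t$, whose middle vertex $m_{e,t}$ has weight $c_e(t)-c_e(t-1)$. If $e\in R$, also join these faces by a $\langle-\rangle$ edge of level $r(e)$. The graph $G$ is planar.

For a set $X$ of middle vertices, let $g(e)$ be the largest $i\ge0$ with $m_{e,1},\dots,m_{e,i}\in X$. This grading costs at most $w(X)$, and every grading arises from a set $X$ for which equality holds. An edge $e$ lies on a cycle of edges of grade at least $t$ exactly when its two faces are not connected by duals of edges of grade less than $t$. That is the case exactly when they are disconnected in $G_t-X$. So $g$ is feasible if and only if $X$ is a transversal. ◀

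**Proof of Corollary 5.** We must meet every cycle that contains a terminal. Let $e_1,\dots,e_k$ be the edges incident to terminals. Replace $e_i$ by a $\langle-\rangle$ edge of level $i$ and a $\langle+\rangle$ edge of level $i+1$. Make every other edge a $\langle+\rangle$ edge of level 1. A conflict of level $i$ contains an original cycle through $e_i$. Conversely, a cycle through a terminal gives a conflict at its highest-numbered edge. ◀

## 4 Reduction to Splitting an Instance with Portals

Fix an integer $N\ge2$ and let $\lambda=\lceil\log_2N\rceil$.

▶ **Definition 6** (instance)**.** An *instance* $I=(G,A)$ is a vertex-weighted leveled graph $G$ with a set $A$ of vertices, called *portals*, such that:

1. $G$ has at most $N$ vertices, $L\le N$, and the weights lie in $\{1,\dots,N\}$;
2. $G-A$ is $K_h$-minor-free;
3. for every level, any two distinct portals are joined by an edge of that level, of either sign.

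A *solution* is a transversal disjoint from $A$. Its minimum weight is $OPT(I)$, which is infinite exactly when $G[A]$ has a conflict. The *size* of $I$ is $|V[G]\setminus A|$. We keep only one copy of edges with the same endpoints, sign, and level.

By Property 3, the components of $G_1-X,\dots,G_L-X$ induce the same hierarchy on $A$ for every solution $X$. We call it the *prescribed hierarchy*.

▶ **Theorem 7** (Splitting Theorem)**.** *Let $I$ be an instance of size $n$ with $0<OPT(I)<\infty$, and let $1/\gamma$ be a positive integer. There is an algorithm* Split$(I,\gamma)$ *that runs in time $N^{O(h^4\lambda^9/\gamma^2)}$ and lists triples $(D,I_1,I_2)$, where $D$ is a vertex set and $I_1,I_2$ are instances of size at most $3n/4$, such that:*

1. *for every triple and all solutions $X_1$ of $I_1$ and $X_2$ of $I_2$, the set $D\cup X_1\cup X_2$ is a solution of $I$;*
2. *for some triple, $w(D)+OPT(I_1)+OPT(I_2)\le(1+\gamma)OPT(I)$.*

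Sections 5–9 prove this theorem. We first derive Theorem 4 from it.

> **Algorithm 1** Solve
>
> **Input:** an instance $I=(G,A)$
> **Output:** a solution, or failure
>
> 1. If $G[A]$ has a conflict, fail.
> 2. If $G$ has no conflict, return $\emptyset$.
> 3. For each triple $(D,I_1,I_2)$ of Split$(I,\epsilon/(16\lambda))$, form $D\cup{}$Solve$(I_1)\cup{}$Solve$(I_2)$, unless a call fails.
> 4. Return the lightest set formed.

**Proof of Theorem 4.** Along any branch of the recursion there are at most $1+\log_{4/3}N\le4\lambda$ splits. By induction, on a feasible instance Algorithm 1 has ratio at most $(1+\epsilon/(16\lambda))^{4\lambda}\le1+\epsilon/3$. Its running time is $2^{O(h^4\lambda^{13}/\epsilon^2)}$.

It remains to round the weights of the input, which has, say, $n$ vertices. If the vertices of weight zero form a transversal, return them. Otherwise, try each positive vertex-weight as the largest weight $w^*$ in an optimal transversal. For the right choice, $w^*\le OPT\le nw^*$. Set
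$$\tau=\frac{\epsilon w^*}{3n},\qquad w'_v=1+\left\lfloor\frac{\min\{w_v,3nw^*\}}{\tau}\right\rfloor .$$
Remove unused levels and take $A=\emptyset$. This gives an instance whose parameter $N$ is polynomial in the input length and $1/\epsilon$. Algorithm 1 returns a set $X$ with
$$\tau\,w'(X)\le(1+\epsilon/3)^2OPT\le(1+\epsilon)OPT<3nw^*.$$
So no vertex of $X$ had its weight capped, and $w(X)\le\tau\,w'(X)$. ◀

## 5 Techniques for Proving the Splitting Theorem

### 5.1 One Separator for All Levels

Suppose that we had vertex lengths $x_v$ behaving like the probabilities that $v$ belongs to an optimal solution $X$. A short path of $G_t$ would contain few vertices of $X$, and we could enumerate them. Each remaining piece of the path would be connected at all levels from $t$ upwards, so one portal could represent it.

For one level, this suggests separating the graph along short paths and rerouting nearby connections through portals. Rerouting of this kind underlies the low-treewidth embeddings of Cohen-Addad, Le, Pilipczuk, and Pilipczuk [13] and of Le [18], which treat one metric.

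Here there are $L$ metrics, and a path of $G_t$ gives no information below level $t$. Treating the levels separately would need a number of portals proportional to $L$. The way out is that **when two paths cross, the one of lower level carries information at the level of the other**. In a minor-free graph, two random connections within a large vertex set cross with constant probability. So a well-chosen path accounts for a substantial fraction of those connections, whatever their levels. Polylogarithmically many such paths, the *pins*, then suffice for all levels together.

The supporting tools are adapted from earlier work. Lemma 10 follows the crossing arguments of Biswal, Lee, and Rao [7] and Lee [19], with a twice-subdivided graph as in Korhonen and Lokshtanov [17]. Lemma 12 is region growing [15], applied from the top level down as in [1]. The lengths are found by multiplicative weights [3]. Exchanging cut problems for length problems in this way is in the spirit of Räcke [21].

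### 5.2 Outline of Algorithm Split

1. Given lengths, choose pins and a light vertex set $M$, the *wall*, between two balanced sides (Sections 6 and 7).
2. Enumerate how the solution meets the pins and how their pieces are connected.
3. Tie selected vertices of $M$ to nearby pins. It then suffices to meet the conflicts that stay within one side and the wall (Section 8).
4. The loss in Step 3 is bounded by a linear function of the unknown optimum. Use this function to update the lengths, and repeat (Section 9).

## 6 Structure Theorem

From now on, fix an instance $(G,A)$. Let $H=G-A$, $V=V[H]$, and $n=|V|\ge1$.

### 6.1 Links, Pins, and Chains

Let $x$ assign positive rational lengths to $V$. The length of a path is the sum of the lengths of its vertices, including its ends. Let $d_t$ be the resulting distance in $H_t$. In particular, $d_t(v,v)=x_v$.

▶ **Definition 8** (links and chains)**.** A *link* is an oriented path together with a level. There are two kinds.

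- Each vertex of $V$ is a link of level 0.
- For each $t\in\{1,\dots,L\}$ and each pair of distinct vertices with $d_t(u,v)\le1$, we fix one shortest path between them in $H_t$. Both of its orientations are links of level $t$.

A *$k$-chain* is a sequence of $k$ links in which the last vertex of each link is equal or adjacent in $H$ to the first vertex of the next. The adjacency may use an edge of any sign and level. The chain *leads* from its first vertex to its last.

There are at most $N^3$ links, and the vertex set of a chain is connected in $H$.

Given a set $\mathcal P$ of links, called *pins*, let $S_t$ be the set of vertices on pins of level at most $t$. A link of level $t$ is *open* if it avoids $S_t$. A chain is open if all its links are. Reversing an open chain gives an open chain.

### 6.2 Theorem Statement

▶ **Theorem 9** (Structure Theorem)**.** *Let $x$ and $\ell$ be positive rational vectors on $V$, and let $0<\eta\le1/8$. In time polynomial in the input length and $1/\eta$, one can compute a set of $O(h^4\lambda^3/\eta^2)$ pins and a partition of $V\setminus S_0$ into possibly empty sets $V_1,M,V_2$, such that:*

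1. $\ell(M)\le\eta\,\ell(V)$;
2. $|V_i\cup M|\le3n/4$ *for* $i=1,2$;
3. *no open 4-chain leads from $V_1$ to $V_2$.*

### 6.3 Proof Sketch

We add pins until no vertex reaches a large set by open chains with few links. Progress is measured by the average, over pairs of vertices, of the logarithm of the number of open chains between them. This potential starts out polylogarithmic, and each pin lowers it by an inverse polylogarithmic amount. Once all the reachable sets are small, ball growing produces the wall.

## 7 Complete Proof of Structure Theorem

### 7.1 Random Connections Cross

▶ **Lemma 10** (Crossing Lemma)**.** *Let $\nu$ be a probability distribution on $V$. Generate a random set by drawing $u$ and $v$ independently from $\nu$, and then drawing a connected vertex set of $H$ that contains both, from a distribution depending on $(u,v)$. Two independent sets generated in this way intersect with probability at least $1/(2h^4)$.*

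**Proof.** Subdivide every edge of $K_h$ twice, and orient the resulting $3\binom h2$ edges arbitrarily. Map the nodes of this graph to $V$ independently according to $\nu$. For each edge, independently draw a connected set for the images of its ends.

Two edges without a common end receive independent copies of the random set. There are at most $2h^4$ such pairs. If the lemma were false, then in some outcome every such pair would receive disjoint sets.

In that outcome, let $Z_i$ be the union of the sets of the edges incident to the original node $i$. The sets $Z_1,\dots,Z_h$ are connected and pairwise disjoint. The set of the middle edge between $i$ and $j$ meets $Z_i$ and $Z_j$. It avoids every other $Z_l$ and every other middle set. Choosing a minimal $Z_i$-to-$Z_j$ path in each middle set gives a $K_h$ minor of $H$, a contradiction. ◀

### 7.2 Construction of the Pins

▶ **Lemma 11** (Pinning Lemma)**.** *Let $\mu$ be a rational probability distribution on $V$, and let $k\ge1$. In time polynomial in the input length and $k$, one can compute $O(h^4k^2\lambda)$ pins with the following property. For every $z\in V$, the set $U_z$ of vertices to which an open $k$-chain leads from $z$ satisfies $\mu(U_z)\le1/8$.*

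**Proof.** Start with no pins. Let $\chi(u,v)$ be the current number of open $2k$-chains from $u$ to $v$, and define
$$\Phi=\sum_{u,v\in V}\mu(u)\mu(v)\ln\bigl(1+\chi(u,v)\bigr).$$
Then $0\le\Phi\le\ln(1+N^{6k})=O(k\lambda)$. Adding a pin increases no term.

Suppose that $\mu(U_z)>1/8$ for some $z$. By reversal and concatenation, $\chi(u,v)\ge1$ for all $u,v\in U_z$. Generate a random chain by drawing $u$ and $v$ independently from $\mu$ conditioned on $U_z$, and then choosing an open $2k$-chain from $u$ to $v$ uniformly.

Say that a link $Q$ *blocks* a chain if $Q$ shares a vertex with a link of the chain whose level is at least that of $Q$. Once $Q$ is pinned, the chains it blocks are no longer open.

By Lemma 10, two independent random chains share a vertex with probability at least $1/(2h^4)$. When they do, a link of one blocks the other, because levels are totally ordered. By symmetry, a link of the first blocks the second with probability at least $1/(4h^4)$. Fix a first chain for which the conditional probability is at least this large. One of its $2k$ links, say $Q$, blocks the random chain with probability at least $1/(8h^4k)$.

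Pin $Q$. If it blocks a fraction $f$ of the $\chi\ge1$ open chains of a pair, then $\ln(1+\chi)$ falls by at least $f\chi/(1+\chi)\ge f/2$. Thus $\Phi$ falls by at least
$$\mu(U_z)^2\cdot\frac12\cdot\frac1{8h^4k}\ \ge\ \frac1{1024\,h^4k}.$$
The process therefore stops after $O(h^4k^2\lambda)$ pins.

To implement it, compute the blocking probability of every link and choose the largest. The chain counts needed for this, and the sets $U_z$, are obtained by dynamic programming over the number of links and the last link. ◀

### 7.3 Construction of the Wall

**Proof of Theorem 9.** Set
$$\mu(v)=\frac1{2n}+\frac{\ell_v}{2\ell(V)},\qquad K=\left\lceil\frac{\ln(2n)}{\ln(1+\eta/2)}\right\rceil=O(\lambda/\eta).$$
Apply Lemma 11 with $k=4K$. This gives the stated number of pins.

Let $\Gamma$ be the graph on $V\setminus S_0$ in which two vertices are adjacent if an open 4-chain leads from one to the other. One-vertex links outside $S_0$ are open and can be used as padding. So the ball of radius $K$ around $z$ in $\Gamma$ lies in $U_z$, and has measure at most $1/8$.

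While vertices of $\Gamma$ remain, choose one and grow a breadth-first ball around it in the remaining graph. Stop as soon as the next layer has measure at most $\eta/2$ times that of the ball. Put this layer into $M$, and remove both the ball and the layer. The measure of the ball starts at $1/(2n)$ or more, and each step multiplies it by more than $1+\eta/2$. So its radius is at most $K$.

The balls are disjoint, so $\mu(M)\le\eta/2$. This gives Property 1 and also $|M|\le\eta n\le n/8$.

Each ball has measure at most $1/8$, and hence at most $n/4$ vertices. Assign the balls in turn to whichever of $V_1,V_2$ currently has fewer vertices. The final sizes differ by at most $n/4$, so both are at most $5n/8$. Property 2 follows. No edge of $\Gamma$ joins two different balls, which gives Property 3. ◀

## 8 Splitting along the Wall

Define the *volume* of a set by $\operatorname{vol}(U)=\sum_{v\in U}w_vx_v$. In this section we assume
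$$x_v\ge N^{-2}\ \text{ for all }v\in V,\qquad \operatorname{vol}(V)\le2N^2. \tag{1}$$

### 8.1 Decomposing All Levels at Once

▶ **Lemma 12** (Nested-Decomposition Lemma)**.** *For every rational $\delta>0$, one can compute in polynomial time a set $F\subseteq V$ such that:*

1. $\delta\,w(F)\le66\lambda^2\operatorname{vol}(V)$;
2. *for every level $t\ge1$, any vertices $u,v$ in one component of $H_t-F$, equal or not, satisfy $d_t(u,v)\le\delta$.*

**Proof.** Let $\sigma=\delta/(22\lambda)$. Start with $F=\{v:x_v>\sigma\}$, which has weight at most $\operatorname{vol}(V)/\sigma$. For $t=L,\dots,1$, repeat the following step while some component $C$ of $H_t-F$ has vertices $u,u'$ at distance more than $\delta$ *within $C$*.

All distances in the step are measured in $C$. The balls of radius $\delta/2$ around $u$ and $u'$ are disjoint, so we may assume that the first contains at most half the vertices of $C$. Let $U(r)$ be the ball of radius $r$ around $u$, and let $\partial(r)$ be the set of its neighbors in $C\setminus U(r)$.

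Since $u\in U(2\sigma)$, this ball has volume at least $N^{-2}$. By (1) and $2N^4\le2^{5\lambda}$, some $i\in\{1,\dots,5\lambda\}$ satisfies
$$\operatorname{vol}\bigl(U((2i+2)\sigma)\bigr)\le2\operatorname{vol}\bigl(U(2i\sigma)\bigr).$$

Choose $r$ uniformly in $[2i\sigma,(2i+1)\sigma]$, so that $r\le\delta/2$. A vertex $v\in\partial(r)$ has distance from $u$ in $(r,r+x_v]$. So only vertices of $U((2i+2)\sigma)$ can belong to $\partial(r)$, each with probability at most $x_v/\sigma$. Hence some $r$ satisfies
$$w(\partial(r))\le2\operatorname{vol}(U(r))/\sigma .$$
Find it by trying the distinct balls. Add the non-empty set $\partial(r)$ to $F$, and charge $2w_vx_v/\sigma$ to each $v\in U(r)$.

When a vertex is charged, its component loses at least half its vertices. Components also only shrink as $t$ decreases. So each vertex is charged at most $\lambda$ times, and $w(F)\le(1+2\lambda)\operatorname{vol}(V)/\sigma$. This gives Property 1. Property 2 holds for level $t$ when that level is finished, and enlarging $F$ preserves it. ◀

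Let $J=2\lambda+1$. For $j=0,\dots,J$, let $\delta_j=2^{-j}$, and let $F_j$ be the set given by Lemma 12 for $\delta_j$. Since $d_t(v,v)\ge N^{-2}>\delta_J$, we have $F_J=V$. Define the *load*
$$\ell_v=w_v\Bigl(x_v+\sum_{j:\,v\in F_j}\delta_j\Bigr).$$
As $J+1\le4\lambda$,
$$\ell(V)\le265\lambda^3\operatorname{vol}(V). \tag{2}$$
Apply the Structure Theorem to $x$ and $\ell$, obtaining $\mathcal P$ and $V_1,M,V_2$. The value of $\eta$ is fixed in Section 9.

### 8.2 Tethers

For $t\ge1$, let $\psi_t(v)$ be the least length of a path in $H_t$ from $v$ to $S_t$, *not counting $x_v$*. It is zero if $v\in S_t$, and infinite if there is no such path.

Consider each $j\in\{1,\dots,J\}$ and each $v\in M\cap F_j$. If $\psi_t(v)\le3\delta_j$ for some $t$, take the least such $t$ and fix a path attaining $\psi_t(v)$. We call it a *tether of $v$ of level $t$*. Also fix a pin of level at most $t$ that contains its last vertex.

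Define non-negative vectors $b$ and $\kappa$ on $V$ through their sums over sets $X\subseteq V$:
$$b(X)=w(X\cap M)+\sum_{v\in M}\ \sum_{\text{tethers }T\text{ of }v}w_v\,|X\cap(T\setminus\{v\})|,$$
$$\kappa(X)=\sum_{P\in\mathcal P\text{ of positive level}}|X\cap P|.$$
The definitions of tethers, loads, and links give
$$b\cdot x\le3\ell(M),\qquad \kappa\cdot x\le|\mathcal P|,\qquad w(M\cap F_0)\le\ell(M). \tag{3}$$

### 8.3 Construction of a Triple

A *guess* has two parts. The first is a set $Y\subseteq S_L$. Removing $Y$ breaks each pin into subpaths, its *pieces*. Choose one vertex from each piece by a fixed rule, and add the chosen vertices to $A$ to obtain $A'$. Note that $Y\cap A'=\emptyset$ and $S_0\subseteq Y\cup A'$. The second part is a hierarchy $\Pi_1,\dots,\Pi_L$ on $A'$ that extends the prescribed hierarchy on $A$.

Given a guess, set
$$D=\bigl(Y\ \cup\ (M\cap F_0)\ \cup\ \{v\in M:\text{a tether of }v\text{ ends in }Y\}\bigr)\setminus A'.$$
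Obtain $G'$ from $G$ by adding two kinds of edges.

- For every level $t$, join every two distinct vertices of $A'$ by an edge of level $t$. Its sign is $\langle+\rangle$ if they share a part of $\Pi_t$, and $\langle-\rangle$ otherwise.
- Each tether of a vertex $v\in M\setminus(D\cup A')$ ends in a piece of its fixed pin. Join $v$ to the vertex chosen from that piece by a $\langle+\rangle$ edge whose level is that of the tether.

Finally, let
$$I_i=\bigl(G'[(A'\cup V_i\cup M)\setminus D],\ A'\bigr)\qquad(i=1,2).$$
Every new edge has an end in $A'$. So removing the portals from $I_i$ leaves an induced subgraph of $H$, and $I_i$ is an instance of size at most $3n/4$.

### 8.4 Feasibility (Property 1 of Theorem 7)

The guess is arbitrary in this subsection. A vertex is *tied at level $t$* if it belongs to $A'$ or has a neighbor in $A'$ in the graph $G'_t$.

▶ **Lemma 13** (Confinement Lemma)**.** *Let $t\ge1$, and let $P$ be a walk in $H_t$ from $z$ to $z'$. If all its vertices lie in $M\setminus D$ and none is tied at level $t$, then there is an open link from $z$ to $z'$.*

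**Proof.** Let $j$ be the largest index in $\{1,\dots,J\}$ with $\psi_t(z)\le2\delta_j$. Let $j=0$ if there is none.

We claim that $P$ avoids $F_j$. For $j=0$, this follows from $M\cap F_0\subseteq D\cup A'$. For $j\ge1$, suppose that $v$ is the first vertex of $P$ in $F_j$. If $v=z$, then $\psi_t(v)\le2\delta_j$. Otherwise, the predecessor $v'$ of $v$ lies in the component of $z$ in $H_t-F_j$, so
$$\psi_t(v)\le d_t(v',z)+\psi_t(z)\le3\delta_j .$$
In both cases, $v$ has a tether of level at most $t$. As $v\notin D\cup A'$, the corresponding edge was added, and $v$ is tied at level $t$. This contradiction proves the claim.

Since $F_J=V$, we have $j<J$. The choice of $j$ and Lemma 12 now give
$$d_t(z,z')\le\delta_j=2\delta_{j+1}<\psi_t(z).$$
If $z\ne z'$, there is a link of level $t$ from $z$ to $z'$, because $\delta_j\le1$. Its length is less than $\psi_t(z)$, so it avoids $S_t$. If $z=z'$, the one-vertex link is open because $M\cap S_0=\emptyset$. ◀

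▶ **Lemma 14** (Wall Lemma)**.** *Consider a walk in $G'-D$ from $V_1\setminus A'$ to $V_2\setminus A'$. If at most one of its steps uses an edge outside $G'_t$, then it has an internal vertex that is tied at level $t$.*

**Proof.** Suppose not. Then the walk avoids $A'$, so it is a walk in $H$ on vertices of $V_1\cup M\cup V_2$. Take a minimal subwalk from a vertex $u\in V_1$ to a vertex $v\in V_2$. Its internal vertices lie in $M\setminus D$ and form at most two consecutive walks of $H_t$. Replace each of these by the open link given by Lemma 13. Add the one-vertex links $u$ and $v$, repeating one if necessary. The result is an open 4-chain from $V_1$ to $V_2$, contrary to the Structure Theorem. ◀

▶ **Lemma 15.** *If $X_1$ and $X_2$ are solutions of $I_1$ and $I_2$, then $\hat X=D\cup X_1\cup X_2$ is a solution of $I$.*

**Proof.** The set $\hat X$ avoids $A'$, and hence $A$. We show that it is a transversal of $G'$, which contains $G$.

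Suppose not. Among the conflicts of $G'-\hat X$, choose one, $C$, with the fewest visits to vertices outside $A'$. Let $t$ be its level. It lies in neither $I_1$ nor $I_2$, so it visits both $V_1\setminus A'$ and $V_2\setminus A'$. Mark one visit to each set. The marks divide $C$ into two walks. By Lemma 14, these have internal visits to vertices $z$ and $z'$, respectively, that are tied at level $t$.

Any two distinct vertices of $A'$ are joined by an edge of level $t$. So there is a walk $Q$ from $z$ to $z'$ whose internal vertices lie in $A'$ and whose edges lie in $G'_t$, except possibly for one $\langle-\rangle$ edge of level $t$.

Cut $C$ at the visits to $z$ and $z'$. This gives two walks, each with one marked visit in its interior. If $Q$ has no $\langle-\rangle$ edge, use $Q$ to close the walk that contains the $\langle-\rangle$ edge of $C$. Otherwise, use $Q$ to close the other walk. Either way, we obtain a conflict of level $t$ in $G'-\hat X$. It omits one marked visit and adds only visits to $A'$, contradicting the choice of $C$. ◀

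### 8.5 Bounding the Weight

The *true guess* for a solution $X$ takes $Y=X\cap S_L$. Then $A'$ avoids $X$, and we let $\Pi_t$ be the partition of $A'$ by the components of $G_t-X$.

▶ **Lemma 16.** *The true guess for $X$ yields a triple with*
$$w(D)+OPT(I_1)+OPT(I_2)\le w(X)+2\ell(M)+2b(X).$$

**Proof.** Let
$$X'=\bigl(X\ \cup\ (M\cap F_0)\ \cup\ \{v\in M:X\text{ meets a tether of }v\}\bigr)\setminus A'.$$
Then $X\cup D\subseteq X'$ and $X'\setminus X\subseteq M$.

We claim that an edge of level $t$ in $G'-X'$ has sign $\langle+\rangle$ exactly when its ends are connected in $G_t-X$. For edges of $G$, this holds because $X$ is a transversal. For new edges within $A'$, it holds by the choice of $\Pi_t$. For the edge of a tether of $v\notin X'$, both the tether and the piece in which it ends are paths of $G_t-X$. Together they connect the ends of that edge.

By the claim, every walk in $G'_t-X'$ stays within one component of $G_t-X$, while every $\langle-\rangle$ edge of level $t$ in $G'-X'$ joins two different components. So $X'$ is a transversal of $G'$, and its restriction to $I_i$ is a solution of $I_i$.

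The set $D$ and these two restrictions are subsets of $X'$. Only vertices of $M$ can occur in more than one of them, and none occurs in all three. Their total weight is therefore at most
$$w(X')+w(X'\cap M)\le w(X)+2w(X'\cap M).$$
A vertex of $X'\cap M$ lies in $X$, lies in $F_0$, or has a tether that $X$ meets at another vertex. By (3), $w(X'\cap M)\le\ell(M)+b(X)$. ◀

## 9 Proof of Splitting Theorem

We need lengths for which $b(X)$ and $\kappa(X)$ are small, where $X$ is an unknown optimal solution. Algorithm 2 produces a sequence of length vectors, one of which works.

> **Algorithm 2** Split
>
> **Input:** an instance $I$ with $0<OPT(I)<\infty$, and $\gamma$
> **Output:** a list of triples
>
> For $B=1,\dots,N^2$, set $\beta\leftarrow\gamma B/26$ and $y_v\leftarrow1$ for all $v\in V$. Then perform $2\lambda N^4$ rounds of the following steps.
>
> 1. Set $x_v\leftarrow\dfrac{B\,y_v}{w_v\,y(V)}+N^{-2}$ for all $v\in V$.
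> 2. With $\eta=\gamma/(14000\lambda^3)$, compute the pins, wall, tethers, $b$, and $\kappa$ (Sections 8.1 and 8.2). Set $q\leftarrow|\mathcal P|+1$.
> 3. Output the triple of every guess with $\kappa(Y)\le4q$ (Section 8.3).
> 4. Set $\alpha\leftarrow\dfrac b{6\beta}+\dfrac\kappa{2q}$.
> 5. Set $y_v\leftarrow y_v\Bigl(1+\dfrac{B\alpha_v}{w_vN^4}\Bigr)$ for all $v\in V$.

**Feasibility.** In every round, $\operatorname{vol}(V)\le B+1\le2B$. So (1) holds, and Lemma 15 gives Property 1 of the theorem.

**Weight.** By (2) and the Structure Theorem,
$$\ell(M)\le530\,\eta\lambda^3B\le\beta .$$
By (3), it follows that $\alpha\cdot x\le1$. In particular, $\alpha_v\le N^2$, so the number $\rho_v=B\alpha_v/(w_vN^4)$ in Step 5 lies in $[0,1]$. Moreover,
$$\sum_v\frac{y_v}{y(V)}\,\rho_v\le\frac{\alpha\cdot x}{N^4}\le\frac1{N^4}.$$
Each round thus multiplies $y(V)$ by at most $1+N^{-4}$. At the end, $y(V)\le Ne^{2\lambda}$, and so $\log_2y_v<4\lambda$ for every $v$. Since $\log_2(1+\rho)\ge\rho$ on $[0,1]$, the values $\rho_v$ of each vertex sum to less than $4\lambda$ over the rounds.

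Let $X$ be an optimal solution, and consider the run with $B=w(X)$. Average the last bound over $v\in X$ with coefficients $w_v/B$. We obtain
$$\sum_{\text{rounds}}\alpha(X)<4\lambda N^4 .$$
So $\alpha(X)\le2$ in some round. In that round, $b(X)\le12\beta$ and $\kappa(X)\le4q$. Step 3 therefore considers the true guess for $X$. By Lemma 16, its triple satisfies
$$w(D)+OPT(I_1)+OPT(I_2)\le B+26\beta=(1+\gamma)OPT(I).$$
This is Property 2.

**Running time.** The entries of $\alpha$ have $O(\log(N/\gamma))$ bits, so $y$ and $x$ have polynomial encoding length throughout. Apart from the enumeration in Step 3, the work is polynomial in $N/\gamma$.

A set $Y\subseteq S_L$ with $\kappa(Y)\le4q$ has at most $4q$ vertices on pins of positive level, and at most $q$ others. It leaves at most $5q$ pieces, and hence at most $5q$ new portals. To enumerate the hierarchies, insert the new portals one at a time. For each, specify the first level at which it shares a part with an earlier portal, together with one such portal, or specify that there is no such level. This gives at most $N^2+1$ choices per new portal.

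Each round thus has $N^{O(q)}$ guesses. By the Structure Theorem, $q=O(h^4\lambda^3/\eta^2)=O(h^4\lambda^9/\gamma^2)$. This proves Theorem 7, and with it Theorems 1–4. ◀
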